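# One analytic function for all edge eigenvalues at large Dyson index

Claude

*Autonomous unpublished manuscript*

**Abstract.** At large Dyson index $\beta$, the points of the Airy$_\beta$ process with ranks $J=\{j_1<\dots<j_m\}$ obey a large-deviation principle. Comtet, Le Doussal and Smith described its rate function $\Phi_J$ by equations of Painlevé II type. We ask how the rate functions for different ranks are related, and prove that for each $m$ they are branches of a single analytic function. The continuations of $\Phi_J$, through distinct complex positions and back to ordered real ones, are exactly the functions $\Phi_{J'}+i\pi p$ with $|J'|=m$ and $p\in\mathbb Z$. In particular, the Tracy–Widom rate function continues to the rate function of the $j$th largest eigenvalue, for every $j$. The proof rests on an exact linearization of the saddle-point equations. For $m=1$ it identifies the derivative of the rate function with the $j$th radial level of a quartic oscillator in four dimensions. We also show that the reduced cumulants, whose computed values at orders 2, 3 and 4 are positive, change sign infinitely often and with bounded gaps.

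## I. Introduction

### A. Background

The largest eigenvalues of the Gaussian $\beta$ ensemble converge, after rescaling, to the Airy$_\beta$ point process $\mathsf a_1>\mathsf a_2>\cdots$. The top point has the Tracy–Widom distribution. The numbers $-\mathsf a_j$ are the levels of the stochastic Airy operator [2], that is, of

$$H_V=-\partial_x^2+x+V(x),\qquad x>0,\qquad \psi(0)=0,$$

with $V$ a white noise of variance $4/\beta$. As $\beta\to\infty$ the points freeze at the zeros $\zeta_1>\zeta_2>\cdots$ of the Airy function. Their Gaussian fluctuations were studied in [3–5].

Comtet, Le Doussal and Smith [1] considered displacements of order one, whose probability is exponentially small in $\beta$. This regime differs from the large deviations and tail expansions at fixed $\beta$, for which see [6, 7]. For real $V\in L^2$, let $\mathcal E_1[V]<\mathcal E_2[V]<\cdots$ be the levels of $H_V$. The rate function of $(\mathsf a_{j_1},\dots,\mathsf a_{j_m})$ is

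$$\Phi_J(a)=\min\Big\{\frac18\int_0^\infty V^2dx\ :\ \mathcal E_{j_k}[V]=-a_k,\ 1\le k\le m\Big\}\tag{1}$$

on the chamber $\mathcal W=\{a\in\mathbb R^m:a_1>\dots>a_m\}$. Appendix A contains the routine proof of this. We write $\Phi_j$ for $\Phi_{\{j\}}$.

In [1] the minimization is reduced to a Painlevé II boundary-value problem for $m=1$, and to a coupled system for $m=2$. These are solved numerically and in limiting cases. The ranks enter only through the numbers of nodes of the wave functions, and each choice of ranks is a separate real problem.

This suggests a question: does the Tracy–Widom rate function $\Phi_1$ already contain $\Phi_2,\Phi_3,\dots$? More generally, does the joint rate function of the top $m$ points contain that of any other $m$ points? We show that it does, by analytic continuation, and we determine all the branches.

### B. Summary of main results

The first result replaces the nonlinear problem by the linear equation

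$$f''(t)=\Big(t+\sum_{k=1}^m\frac{g_k}{t-a_k}\Big)f(t).\tag{2}$$

Let $K_{\rm Ai}(s,t)=\int_0^\infty{\rm Ai}(s+x){\rm Ai}(t+x)\,dx$ be the Airy kernel, and put

$$\tau(\gamma,a)=\det\Big(1-K_{\rm Ai}\sum_k\gamma_k\mathbf 1_{(a_k,\infty)}\Big).$$

Its Fredholm series, with each integration read as $\sum_k\gamma_k\int_{a_k}^{+\infty}$, is entire in $(\gamma,a)$.

**Theorem 1.** *For each $J$ and $a\in\mathcal W$ there is exactly one $g=g^J(a)\in\mathbb R^m$ with the following property: Eq. (2) has an entire solution $f$, asymptotic to ${\rm Ai}$ at $+\infty$, whose $j_k$th largest real zero is $a_k$ for every $k$. The function $\Phi_J$ is real-analytic on $\mathcal W$, and*

$$\nabla\Phi_J(a)=-\tfrac12\,g,\tag{3}$$

$$e^{2\Phi_J(a)}=e^{-\frac23 g\cdot a}\,\tau(\gamma,a),\qquad \gamma_k=\frac{g_k}{f'(a_k)^2}.\tag{4}$$

*The minimizer in (1) is unique, and its levels are minus the zeros of $f$. For $m=1$, $\Phi_j'(a)$ is the $j$th eigenvalue, on radial functions, of*

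$$-\tfrac18\nabla^2+\tfrac12\big(a|\mathbf x|^2+|\mathbf x|^4\big),\qquad \mathbf x\in\mathbb R^4.\tag{5}$$

As a check, the harmonic levels $j\sqrt a$ of (5) at $a\to+\infty$ and the bottom $-a^2/8$ of its potential at $a\to-\infty$ reproduce the tails $\frac{2j}3a^{3/2}$ and $|a|^3/24$ found in [1].

Let $\Omega$ be the set of $a\in\mathbb C^m$ with distinct coordinates. Our main result is the following.

**Theorem 2.** *Let $|J|=m$. The germs obtained at points of $\mathcal W$ by continuing $\Phi_J$ analytically along paths in $\Omega$ are exactly those of*

$$\Phi_{J'}+i\pi p,\qquad |J'|=m,\quad p\in\mathbb Z.$$

*In particular, every $\Phi_j$ is an analytic continuation of $\Phi_1$.*

Finally, following [1], let $\mu_j(\lambda)=\max_a[-\lambda a-\Phi_j(a)]$, and define the reduced cumulants of $\mathsf a_j$ by $C_n=(-1)^n\mu_j^{(n)}(0)$. For $j=1$ the values found in [1] are $C_2\approx1.67$, $C_3\approx0.74$ and $C_4\approx0.56$.

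**Theorem 3.** *For each $j$, the Taylor series of $\mu_j$ at $0$ has a positive and finite radius of convergence. There is $N=N(j)$ such that any $N$ consecutive $C_n$ include a positive one and a negative one.*

The closest precedent for Theorem 2 is the discovery by Bender and Wu [8] that the levels of given parity of the one-dimensional quartic oscillator are branches of one function. Eremenko and Gabrielov proved this, and treated several other polynomial potentials, using Nevanlinna's theory [9]. Through (5), the case $m=1$ of Theorem 2 contains a four-dimensional analogue. Our method is different. It constructs explicit paths and follows the other zeros of $f$ along them, which gives the result for all $m$ and the exact additive constants.

Several ingredients are known. Eq. (2) is an edge version of Stieltjes' equation for charges in equilibrium with pinned charges [10]. The identity (10) below is a form of the Lax pair of Painlevé II [11] and of its coupled version [12]. For $m=1$, the reduction of this Lax pair to an equation of type (2) at a zero of the transcendent appears in Xia, Xu and Zhao [13, Sec. 4]. Formula (4) uses the determinant formula of [12, 14]. To our knowledge, the consequences for the rate functions (1) are new.

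### C. Outline of the paper

In Sec. II we study Eq. (2), and in Sec. III we prove Theorem 1. In Sec. IV we analyze a single pinned point far from the edge and construct the paths. Theorems 2 and 3 are proved in Secs. V and VI. Sec. VII is a short discussion.

## II. A linear equation with pinned zeros

### A. Complex positions

For an equation $y''=(t+q(t))y$, the decaying solution $y={\rm Ai}\cdot h$ is constructed by iterating

$$h(t)=1+\int_t^{t+\infty}\mathcal G(t,s)q(s)h(s)\,ds,\qquad \mathcal G(t,s)={\rm Ai}(s)^2\int_t^s\frac{du}{{\rm Ai}(u)^2}.\tag{6}$$

The integrals run along horizontal rays in ${\rm Re}\,t\ge1$, where $\mathcal G=O(|s|^{-1/2})$. The iteration converges whenever $|s|^{-1/2}q(s)$ is integrable.

For (2) this gives a solution $y$ in a right half-plane, holomorphic in $(g,a)\in\mathbb C^m\times\Omega$. It satisfies $y\sim{\rm Ai}$ and $y'\sim{\rm Ai}'$ as $t\to\infty$ in that half-plane. Define

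$$Z_m=\{(g,a):\ y\text{ extends to an entire function }f\text{ with }f(a_1)=\dots=f(a_m)=0\}.$$

To describe $Z_m$ locally, cut the plane along disjoint parallel rays running leftwards from the $a_k$, and continue $y$ to the cut plane. Near $a_k$ there is a holomorphic Frobenius solution $v_k=(t-a_k)+\cdots$. Every solution has a finite limit at $a_k$, and its derivative grows at most logarithmically there. Hence

$$D_k(g,a):=yv_k'-y'v_k=\lim_{t\to a_k}y(t)$$

is locally holomorphic in $(g,a)$. If $D_k=0$, then $y$ is a multiple of $v_k$ and has no jump across the $k$th cut.

Thus $Z_m$ is a closed analytic subset of $\mathbb C^m\times\Omega$, given locally by $D_1=\dots=D_m=0$. On it, $f'(a_k)=y/v_k$ is nonzero and is locally the restriction of a holomorphic function of $(g,a)$. The right-hand side of (4) is therefore a single-valued holomorphic function on $Z_m$.

### B. Real positions

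The next lemma is a version of Klein's oscillation theorem.

**Lemma 1.** *Let $a\in\mathcal W$. If $(g,a)\in Z_m$, then $g$ is real, and $a_1,\dots,a_m$ have some ranks $J$ among the real zeros of $f$. For each $J$ there is at most one such $g$, denoted $g^J(a)$. If it exists at $a$, it exists and is real-analytic near $a$.*

*Proof.* Put $T_k=(a_k,a_{k-1})$, with $a_0=+\infty$ and $j_0=0$. For real $c\ne0$, the function $R_c(t)=\sum_l c_l/(t-a_l)$ has at most $m-1$ zeros. Therefore

$$R_c\text{ has a strict constant sign on at least one of }T_1,\dots,T_m.\tag{7}$$

Multiply (2) by $\bar f$, integrate over $T_k$ and take imaginary parts. This gives $\int_{T_k}R_{{\rm Im}\,g}|f|^2=0$ for all $k$, so $g$ is real. The real zeros of $f$ are simple and bounded above, so their ranks are defined.

For real $g$, let $\varepsilon_k(g,a)$ be the $(j_k-j_{k-1})$th Dirichlet eigenvalue of $-\partial_t^2+t+R_g$ on $T_k$. By Hardy's inequality the poles are infinitesimally form-bounded. The eigenvalue is simple, and an affine change of variable shows that it is analytic in $(g,a)$.

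By Sturm's oscillation theorem, $(g,a)$ lies in $Z_m$ with ranks $J$ exactly when all the $\varepsilon_k$ vanish. Indeed, the eigenfunctions on the two sides of $a_k$ are then multiples of $v_k$, so they can be matched.

The derivative of $\varepsilon_k$ in the direction $c$ of $g$ is the mean of $R_c$ in the corresponding eigenstate. By (7), some $\varepsilon_k$ is strictly monotone along any given line in $g$-space, which proves uniqueness. For the same reason $\partial\varepsilon/\partial g$ is invertible, and the implicit function theorem gives the last assertion. ∎

## III. Linearization of the saddle-point equations

### A. The optimal potential

By Appendix A, the minimum (1) is attained at some $V$, and $\Phi_J$ is lower semicontinuous. Let $\psi_k$ be the normalized eigenfunction with level $-a_k$. This level is a smooth function of $V\in L^2$, with gradient $\rho_k=\psi_k^2$.

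These gradients are linearly independent. Indeed, with $U=x+V$ one has, in the sense of distributions,

$$\rho_k'''-2U\rho_k'-2(U\rho_k)'=4a_k\rho_k'.$$

Since $\rho_k(0)=0$, a relation $\sum c_k\rho_k=0$ implies $\sum c_ka_k\rho_k=0$. Iterating, and using the Vandermonde determinant, gives $c=0$.

As in [1], the Lagrange multiplier rule now gives

$$V=2\sum_k g_k\psi_k^2\tag{8}$$

for some $g\in\mathbb R^m$. In particular $V$ is integrable and $V(0)=0$. The $\psi_k$ solve a polynomial differential system, so they and $V$ are real-analytic.

### B. The equation for the spectral determinant

Let $F(x,t)$ solve $F_{xx}=(x+t+V)F$ with $F\sim{\rm Ai}(x+t)$ as $x\to\infty$. It is entire in $t$. Write $F={\rm Ai}(x+t)h$. By (6), $h\to1$ and $h_x\to0$ as $x\to\infty$, locally uniformly in $t\in\mathbb C$. Cauchy's estimate then gives $h_t\to0$.

Put

$$f(t)=F(0,t),\qquad u_k(x)=F(x,a_k),\qquad\gamma_k=g_k/\|u_k\|^2,$$

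so that $V=2\sum\gamma_ku_k^2$. The zeros of $f$ are minus the levels of $H_V$, and (6) gives $f\sim{\rm Ai}$ as $t\to+\infty$. The Wronskian identity reads

$$(t-a_k)\int_x^\infty u_kF=u_k'F-u_kF_x.\tag{9}$$

We claim that

$$F_t-F_x=\sum_k\gamma_k\,u_k(x)\int_x^\infty u_kF.\tag{10}$$

To see this, apply $\mathcal L=\partial_x^2-(x+t+V)$. On the left one gets $-V'F$. On the right, (9) gives

$$\mathcal L\Big(u_k\int_x^\infty u_kF\Big)=(a_k-t)\,u_k\int_x^\infty u_kF-3u_ku_k'F-u_k^2F_x=-4u_ku_k'F,$$

and the sum over $k$ is again $-V'F$. The difference of the two sides of (10) thus solves the homogeneous equation. It is $o(F)$ as $x\to\infty$, so it vanishes.

Now set $x=0$, where all the $u_k$ vanish. Eq. (10) gives $F_x(0,t)=f'(t)$, and hence $u_k'(0)=f'(a_k)$. Eq. (9) becomes

$$\int_0^\infty u_kF=\frac{f'(a_k)f(t)}{t-a_k}.$$

Letting $t\to a_k$ gives $\|u_k\|^2=f'(a_k)^2$, so $\gamma_k$ is as in (4). Differentiating (10) in $x$ at $x=0$ gives

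$$f''-tf=\sum_k\gamma_kf'(a_k)^2\frac{f}{t-a_k},$$

which is (2).

Thus $g^J(a)$ exists and equals the multiplier in (8). By Lemma 1 it is unique and analytic. It determines $f$, $\gamma$ and the Cauchy data at $x=0$ of the system

$$u_k''=\Big(x+a_k+2\sum_l\gamma_lu_l^2\Big)u_k.\tag{11}$$

Hence the minimizer is unique.

### C. The rate function

For small $\xi\in\mathbb R^m$, the implicit function theorem provides a perturbation $\delta V=O(|\xi|)$ that changes $a$ into $a+\xi$. It satisfies $\int\psi_k^2\,\delta V=-\xi_k+O(|\xi|^2)$. By (8),

$$\Phi_J(a+\xi)\le\Phi_J(a)-\tfrac12g^J(a)\cdot\xi+O(|\xi|^2).$$

Together with lower semicontinuity, this makes $\Phi_J$ continuous. Along any segment, the continuous function $\Phi_J+\frac12\int g^J\cdot da$ has nonpositive upper derivative in both directions, so it is constant. This proves (3) and the analyticity of $\Phi_J$.

For (4) we use the theorem of Claeys and Doeraene [12, Theorem 1.1], due to Tracy and Widom [14] for $m=1$. In our normalization it states that, for $a\in\mathcal W$, $\gamma_k>0$ and $\sum\gamma_k<1$,

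$$\tau(\gamma,a)=\exp\Big(-\int_0^\infty x\sum_k\gamma_ku_k^2\,dx\Big),$$

where $u$ is a solution of (11) with $u_k\sim{\rm Ai}(x+a_k)$ at $+\infty$.

We need this for our real $\gamma$, which may lie outside that range. Fix a complex ball containing our $\gamma$ and the range above. For large $x_0$, a contraction argument in (6) shows that the solution with these asymptotics is unique on $[x_0,\infty)$ and holomorphic in $\gamma$ on the ball. Consequently

$$\tau\big(\gamma,a+x(1,\dots,1)\big)=\exp\Big(-\int_x^\infty(s-x)\sum_k\gamma_ku_k(s)^2ds\Big)$$

for $x\ge x_0$ and all $\gamma$ in the ball. For our $\gamma$ both sides are real-analytic in $x\ge0$. We conclude that $\tau(\gamma,a)=\exp(-\frac12\int xV)$.

Next, multiply the equation for $\psi_k$ by $\psi_k$ and by $x\psi_k'$, and integrate. Combining the two results gives the virial identity

$$\int_0^\infty(3x+2a_k+2V+xV')\psi_k^2\,dx=0.$$

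Summing with weights $2g_k$ yields $3\int xV+4g\cdot a+12\Phi_J=0$, an identity given in [1] for $m=1$. This proves (4).

### D. A single eigenvalue

For $m=1$ put $r=t-a$. Then $g=g^{\{j\}}(a)$ is determined by

$$e_j(g)=-a,\qquad e_j(g)=j\text{th Dirichlet level of }-\partial_r^2+r+\frac gr\ \text{ on }r>0.\tag{12}$$

The function $e_j$ is analytic and strictly increasing on $\mathbb R$.

Now make the standard substitution $r=|\mathbf x|^2$, $\chi=f/r$, with $\mathbf x\in\mathbb R^4$. It gives $\nabla^2\chi=4f''$. Hence $\chi$ is a radial eigenfunction of (5) with $j-1$ nodes and eigenvalue $-g/2=\Phi_j'(a)$. This completes the proof of Theorem 1. ∎

At first order in $g$, Eqs. (8) and (12) give $\int\psi^2/x\,dx=2\int\psi^4dx$ for $\psi={\rm Ai}(x+\zeta_j)/{\rm Ai}'(\zeta_j)$. For $j=1$ this identity was observed numerically in [5].

## IV. A single pinned point far from the edge

In this section $m=1$. We write $\Delta(g,a)=D_1$, an entire function with $\Delta(0,a)={\rm Ai}(a)$ and zero set $Z_1$. We take $|a|\to\infty$ with

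$$g=-2\kappa\sqrt a,\qquad\kappa\text{ bounded}.$$

### A. Away from the negative axis

**Lemma 2.** *Fix $\delta,M>0$. Uniformly for $|\arg a|\le\pi-\delta$ and $|\kappa|\le M$,*

$$\Delta(g,a)={\rm Ai}(a)\,(8a^{3/2})^{-\kappa}\Big[\frac1{\Gamma(1-\kappa)}+o(1)\Big],\qquad|a|\to\infty,\tag{13}$$

*where $\log a^{3/2}=\frac32\log a$.*

*Proof.* Work on the ray $t=a+r$, $r>0$, where $|t|\asymp|a|+r$. Put $Q=t+g/r$ and $z=2\sqrt a\,r$. Then $Q/t=1+O(1/|z|)$, so ${\rm Re}\sqrt Q>0$ once $|z|$ exceeds a constant.

The Liouville–Green theorem [15, Ch. 6, Theorem 11.1] bounds the relative error of the decaying WKB solution by $e^{\mathcal V}-1$, where

$$\mathcal V=\int_r^\infty\big|Q^{-1/4}(Q^{-1/4})''\big|\,dr=O(|z|^{-2}+|a|^{-3/2}).$$

Matching with ${\rm Ai}$ at infinity gives

$$y=\frac{Q^{-1/4}}{2\sqrt\pi}\exp\Big(-\tfrac23t^{3/2}+\int_r^\infty(\sqrt Q-\sqrt t\,)\,dr\Big)\big(1+O(\mathcal V)\big).$$

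Since $\sqrt Q-\sqrt t=g/(2r\sqrt t)+O(|a|^{-1/2}r^{-2})$, the last integral equals

$$-\kappa\log\frac{(\sqrt{a+r}+\sqrt a)^2}{r}+O(1/|z|).$$

Put $Y(z)=y\,(8a^{3/2})^{\kappa}/{\rm Ai}(a)$. It follows that

$$Y(z)=e^{-z/2}z^\kappa\big[1+O(1/|z|)+o(1)\big],\tag{14}$$

where the $O$ is uniform and the $o(1)$ is uniform for bounded $z$. Moreover,

$$Y''=\Big(\frac14-\frac\kappa z+\frac z{8a^{3/2}}\Big)Y.$$

Take any sequence with $|a|\to\infty$ along which $\kappa$ and $\arg a$ converge. By (14), $Y$ is bounded on a segment, so a subsequence converges to a solution of Whittaker's equation. By (14) again, the limit is the decaying solution $W_{\kappa,1/2}$.

The value at $z=0$ is a Wronskian with the Frobenius solution, so it converges too. Since $W_{\kappa,1/2}(0)=1/\Gamma(1-\kappa)$, this proves (13). ∎

### B. Near the negative axis

We use Sibuya's rotation argument [16]. Let $\omega=e^{2\pi i/3}$, and regard $y(r;g,a)$ as a function on the Riemann surface of $\log r$. The functions

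$$y_\pm(r)=y(\omega^{\pm1}r;\,\omega^{\mp1}g,\,\omega^{\pm1}a)$$

solve the same equation as $y$.

On the ray $\arg r=\mp\pi/3$ we have $y\sim{\rm Ai}(t)$ and $y_\pm\sim{\rm Ai}(\omega^{\pm1}t)$, together with their derivatives. The two products forming the Wronskian stay bounded there. Hence the Wronskian of $y$ and $y_\pm$ has the same value as for $g=0$.

Since ${\rm Ai}(t)+\omega{\rm Ai}(\omega t)+\bar\omega{\rm Ai}(\bar\omega t)=0$, it follows that $-\omega y_+-\bar\omega y_-=Sy$, where $S(g,a)$ is entire and $S(0,a)=1$. Letting $r\to0$ gives

$$S\Delta=-\omega\Delta(\bar\omega g,\omega a)-\bar\omega\Delta(\omega g,\bar\omega a).$$

For $|\arg a-\pi|\le\pi/2$, write $a=e^{i\pi}E$, $\sqrt a=i\sqrt E$ and $\theta=\frac23E^{3/2}$. Lemma 2 applies to the two terms, at the points $e^{\mp i\pi/3}E$ and with parameters $\pm\kappa$. We obtain

$$S\Delta=\frac{e^{i\pi\kappa/2}}{2\sqrt\pi E^{1/4}}\Big[e^{i(\theta-\pi/4)}(12\theta)^{-\kappa}A_++e^{-i(\theta-\pi/4)}(12\theta)^{\kappa}A_-\Big].\tag{15}$$

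Here the $A_\pm$ are holomorphic, and $A_\pm=1/\Gamma(1\mp\kappa)+o(1)$ uniformly for bounded $\kappa$.

### C. Carrying the point around the others

**Proposition 3.** *Fix $j,L\ge1$. For all large $n$ there exist the following piecewise smooth paths in $Z_1$, along which $d\Delta\ne0$.*

*(a) A path from $(0,\zeta_j)$ to $(0,\zeta_n)$ along which, for $1\le l\le L$, the zero of $f$ that starts at $\zeta_{j+l}$ moves continuously to $\zeta_l$.*

*(b) A loop at $(0,\zeta_n)$ that returns each of the zeros $\zeta_1,\dots,\zeta_L$ to itself, with $-\frac12\oint g\,da=i\pi+o(1)$ as $n\to\infty$.*

*In both cases these $L$ zeros stay simple, distinct, and different from $a$.*

*Proof.* We first choose coordinates near $\zeta_n$. Let $\theta_n=(n-\frac14)\pi$, so that $\frac23|\zeta_n|^{3/2}=\theta_n+o(1)$. Let $M$ be a large constant, independent of $n$. For $|\kappa|\le M$ and $|w|\le n$, the equation

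$$\theta=\theta_n+\tfrac i2w-i\kappa\log(12\theta)\tag{16}$$

has, by contraction, a unique solution with $|\theta-\theta_n|\le n$. Thus $(\kappa,w)$ are holomorphic coordinates. By (15), $S\Delta$ is a nonvanishing multiple of

$$B_n=A_+-e^wA_-=\frac{G(\kappa)-e^w}{\Gamma(1+\kappa)}+o(1),\qquad G(\kappa)=\frac{\Gamma(1+\kappa)}{\Gamma(1-\kappa)},$$

where the error is uniform for ${\rm Re}\,w\le M$.

The function $G$ has simple zeros at the positive integers, simple poles at the negative integers, and no other zeros or poles. Choose a closed disc $\mathcal D$ about $j$, of radius less than $\frac12$, on which $G$ is injective. Choose $\kappa_*\in\mathcal D$ with $0<|G(\kappa_*)|<\frac12\min_{\partial\mathcal D}|G|$. We build the path (a) backwards, in four pieces.

*Piece 1.* Let $\kappa$ follow a fixed path from $0$ to $\kappa_*$ that avoids the nonzero integers, and continue $\log G$ along it from the value $0$. By Rouché's theorem, $B_n(\kappa,\cdot)$ has exactly one zero within distance $1$ of $\log G(\kappa)$. This zero is simple and equals $\log G(\kappa)+o(1)$. At the start $g=0$ and $\theta=\theta_n+o(1)$, so $a=\zeta_n$.

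*Piece 2.* Decrease ${\rm Re}\,w$ by $n/2$, keeping ${\rm Im}\,w$ fixed. Throughout, $|e^w|\le\frac12\min_{\partial\mathcal D}|G|$. Hence $B_n(\cdot,w)$ has exactly one zero $\kappa\in\mathcal D$, which is simple and starts at $\kappa_*$.

On these two pieces $S\Delta=0$ and $d(S\Delta)\ne0$, so exactly one of $S$ and $\Delta$ vanishes at each point. At the start it is $\Delta$. By connectedness, both pieces lie in $Z_1$ and satisfy $d\Delta\neq0$.

*Piece 3.* At the end of piece 2, $\theta=n(\pi-i/4)+O(\log n)$. Hence $0<\arg a<\pi-\delta$ for a fixed $\delta>0$. Rotate $a$ clockwise, at constant modulus, to the positive axis. By Lemma 2, $\Delta$ has exactly one zero with $\kappa\in\mathcal D$ at each stage, and it is simple. We follow this zero.

*Piece 4.* For $a>0$, Lemma 1 and (12) show that the zeros of $\Delta(\cdot,a)$ are $0>g^{\{1\}}(a)>g^{\{2\}}(a)>\cdots$. For large $a$, Lemma 2 shows that exactly $j$ of them have $|\kappa|\le j+\frac12$, with $\kappa$ near $1,\dots,j$. Therefore

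$$g^{\{j\}}(a)\sim-2j\sqrt a,\qquad a\to+\infty,\tag{17}$$

and piece 3 ends on the branch $g^{\{j\}}$. Follow this real branch to $(0,\zeta_j)$. On it, integrating $(y\,\partial_gy'-y'\partial_gy)'=y^2/r$ gives

$$f'(a)\,\partial_g\Delta=\int_0^\infty \frac{f(a+r)^2}{r}\,dr>0,$$

so $d\Delta\ne0$.

*The other zeros.* On pieces 1–3 we have $|a|\to\infty$, $g=O(|a|^{1/2})$ and $0\le\arg a\le3\pi/2$. On the ray $t=e^{-i\pi/6}u$, $u\ge0$, we therefore have $|t-a|\ge|a|/2$. Thus $q=g/(t-a)$ is bounded on this ray by some $\epsilon_n\to0$.

Normalize $f$ to have norm one in $L^2$ of the ray. Let $\varphi=f-c\,{\rm Ai}$, with $c$ chosen so that $\varphi(0)=0$. Then $\varphi_{tt}-t\varphi=qf$. Multiply by $\bar\varphi$, integrate in $u$ and take real parts. Since $|\zeta_1|>2$, this gives

$$\|\varphi\|^2\le\frac12\int_0^\infty\big(|\varphi_u|^2+u|\varphi|^2\big)du\le\epsilon_n\|\varphi\|.$$

So $c$ stays away from zero, and $f/c\to{\rm Ai}$ in $L^2$ of the ray. Since $q\to0$ on compact subsets of $\mathbb C$, the differential equation upgrades this to locally uniform convergence on $\mathbb C$. The convergence is uniform along the three pieces.

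Fix a disc about $0$ of radius strictly between $|\zeta_L|$ and $|\zeta_{L+1}|$. For large $n$, $f$ has exactly $L$ zeros in it. They are simple, and one stays close to each of $\zeta_1,\dots,\zeta_L$.

At the end of piece 3, $f$ is real, so these zeros are real. Also $g<0<a$ there, so $t+q(t)>0$ on $[0,a)$. As $f(a)=0$, there is no zero in $[0,a)$. The $L$ zeros therefore have ranks $j+1,\dots,j+L$. Along piece 4 the real zeros are simple and keep their ranks, so these end at $\zeta_{j+1},\dots,\zeta_{j+L}$. Reversing the path proves (a).

*The loop.* Repeat piece 1 with a closed path of $\kappa$ that has winding number $1$ about $2$, winding number $-1$ about $1$, and winding number $0$ about the other nonzero integers. Then $\log G$ returns to $0$, so the path in $Z_1$ closes. The $L$ zeros stay near $\zeta_1,\dots,\zeta_L$ as above.

We have $-\frac12g\,da=-i\kappa\,d\theta$, and (16) gives

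$$\theta=\theta_n-i\kappa\log(12\theta_n)+\tfrac i2\log G(\kappa)+o(1).$$

Therefore

$$-\frac12\oint g\,da=i\oint\theta\,d\kappa=\frac12\oint\kappa\,d\log G+o(1)=i\pi(2-1)+o(1).\qquad∎$$

## V. Analytic continuation of the joint rate functions

### A. There are no other branches

Suppose that $\Phi_J$ is continued along a path in $\Omega$ to a germ $\Psi$ at a point of $\mathcal W$. By (3) and the identity theorem, the graph of $-2\nabla\Phi_J$ stays in the closed analytic set $Z_m$ during the continuation. The identity (4) persists as well, because its right-hand side is holomorphic on $Z_m$.

By Lemma 1, at each nearby real $a$ one has $-2\nabla\Psi(a)=g^{J'}(a)$ for some $J'$. There are countably many $J'$. One of them therefore works on a set of positive measure, and hence identically. Then (4) gives $e^{2\Psi}=e^{2\Phi_{J'}}$, that is,

$$\Psi=\Phi_{J'}+i\pi p,\qquad p\in\mathbb Z.\tag{18}$$

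### B. Every branch occurs

A path from Proposition 3 gives a path in $Z_m$ as follows. One pair $(g_k,a_k)$ follows the given path. For $l\ne k$ we set $g_l=0$ and let $a_l$ follow one of the tracked zeros of $f$, a different zero for each $l$.

The set $Z_m$ is an $m$-dimensional complex manifold near this path. Indeed, on the subspace $\{g_l=0,\ l\ne k\}$ its defining functions are $D_k=\Delta(g_k,a_k)$ and $D_l=y(a_l)$, where $y$ depends only on $(g_k,a_k)$. Their differentials are independent because $d\Delta\ne0$ and $f'(a_l)\ne0$.

Start from the point $P_J=(0;\zeta_{j_1},\dots,\zeta_{j_m})$. Near it, the manifold $Z_m$ contains the graph of the complexified $g^J$, and so coincides with that graph. Apply Proposition 3(a) to the largest coordinate. The ranks change by

$$\{j_1,\dots,j_m\}\ \longmapsto\ \{j_2-j_1,\dots,j_m-j_1,\,n\}.$$

In terms of the increments $d_k=j_k-j_{k-1}$, this move is

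$$(d_1,\dots,d_m)\longmapsto(d_2,\dots,d_m,d),$$

where $d$ is any sufficiently large integer. The largest coordinate has become the smallest, so after $m$ such moves the coordinates are again in decreasing order.

Given $J$ and $J'$, perform $m$ moves on each, choosing at every step the same $d$, large enough for both. Both sequences end at the same point $P_{J^*}$. Choose the last $d$ so large that Proposition 3(b) also applies to the last coordinate of $P_{J^*}$, with an error smaller than $1$ in its integral.

Thus $P_J$, $P_{J'}$ and $P_{J^*}$ lie in one connected $m$-dimensional manifold $X\subset Z_m$, which also contains this loop. The holomorphic form $-\frac12g\cdot da$ is closed near $P_J$, and hence on all of $X$.

The projection $X\to\Omega$ is locally biholomorphic at the three points. Its critical set is therefore a proper analytic subset of $X$. A small deformation with fixed endpoints makes each of our paths avoid this set, without changing the integral of the form. Along the projected paths, $g$ continues analytically as a function of $a$, and so does its primitive.

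By (18), the path from $P_J$ to $P_{J'}$ through $P_{J^*}$ continues $\Phi_J$ to $\Phi_{J'}+i\pi p_0$ for some integer $p_0$. The loop adds to $\Phi_{J^*}$ a constant that lies in $i\pi\mathbb Z$ and is within distance $1$ of $i\pi$. This constant is therefore exactly $i\pi$. Inserting the loop $p-p_0$ times produces $\Phi_{J'}+i\pi p$. Theorem 2 is proved. ∎

## VI. Cumulants of high order

By (3) and (12), $\Phi_j$ is strictly convex, and the maximum defining $\mu_j(\lambda)$ is attained at $a=-e_j(2\lambda)$. Hence

$$\mu_j'(\lambda)=e_j(2\lambda).$$

Write $e_j(g)=\sum c_ng^n$, with radius of convergence $R_0>0$. Then $C_{n+1}=(-1)^{n+1}2^nn!\,c_n$.

*The radius is finite.* We use a Herglotz argument familiar from the anharmonic oscillator [17]. If $e_j$ were entire, then $\Delta(g,-e_j(g))$ would vanish identically. Multiplying (2) by $\bar f$ and integrating over $r>0$ would give

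$${\rm Im}\,e_j(g)\int_0^\infty|f|^2dr={\rm Im}\,g\int_0^\infty\frac{|f|^2}r\,dr.$$

An entire function that preserves both half-planes is affine. But (17) gives $e_j(g)\sim-g^2/(4j^2)$ as $g\to-\infty$. So $R_0<\infty$.

*The singularities are algebraic.* Fix $R>R_0$, and consider $|g|\le R$ and the circle $\frac23|a|^{3/2}=(n+\frac14)\pi$. On it, $\kappa\log|a|\to0$ as $n\to\infty$.

For large $n$, Eq. (13) shows that $\Delta\ne0$ on the right half of the circle. On the left half, the bracket in (15) equals $2\cos(\theta-\pi/4)+o(e^{|{\rm Im}\,\theta|})$. This is nonzero, because $\theta$ stays at distance at least $\pi/2$ from the zeros of the cosine.

The zeros of $\Delta(g,\cdot)$ inside the circle are therefore the roots of a monic polynomial whose coefficients are holomorphic in $|g|<R$. For large $n$, one of these roots is $-e_j(g)$. Consequently $e_j$ has finitely many singularities on $|g|=R_0$, each with a convergent Puiseux expansion. None of them is real, since $e_j$ is analytic on $\mathbb R$.

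*The signs.* Let $\alpha$ be the smallest noninteger exponent occurring in these expansions. Darboux's method [18, Ch. VI] gives

$$(-1)^{n+1}c_n=R_0^{-n}n^{-1-\alpha}\big[T(n)+o(1)\big],\qquad T(n)=\sum_\nu b_\nu e^{in\vartheta_\nu}.$$

Here $T$ is a real, nonzero, finite sum, and its frequencies are distinct and nonzero modulo $2\pi$.

Average over windows of $N$ consecutive integers. As $N\to\infty$, the averages of $T$ tend to $0$ and those of $T^2$ tend to $\sum|b_\nu|^2>0$, uniformly in the position of the window. Since $T$ is bounded, the averages of its positive and negative parts are both bounded below for some fixed $N$.

So every sufficiently distant window contains cumulants of both signs. Enlarging $N$ covers the remaining windows, which proves Theorem 3. ∎

## VII. Discussion

At large $\beta$, the ranks of $m$ edge eigenvalues only select a branch of one analytic function. The paths have a simple description in Coulomb gas language. The top $j$ particles are pulled out of the crystal as a bound cluster, carried through the complex plane, and reinserted deep inside it, while the others move up by $j$ places. The constants $i\pi p$ correspond to the sign of the Vandermonde determinant.

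We have not located the branch points, nor found the first negative cumulant. Eq. (12) reduces both questions to a linear eigenvalue problem. Our results concern the rate functions only, and we make no claim about analytic continuation of the densities at finite $\beta$.

## Appendix A: The large-deviation principle and existence of minimizers

For a continuous function $b$ on $[0,\infty)$ with $b(0)=0$, put $o_b(x)=\sup_{0\le s\le1}|b(x+s)-b(x)|$. Let $\mathcal B$ be the separable Banach space of those $b$ with $x^{-1/4}o_b(x)\to0$, normed by $\|b\|=\sup_x(1+x)^{-1/4}o_b(x)$. Brownian motion defines a Gaussian measure on $\mathcal B$, with Cameron–Martin space $\{b:b'\in L^2\}$.

In [2], the levels of $H_{b'}$ are defined variationally from the form

$$\int(\psi'^2+x\psi^2)+\int\bar b'\psi^2+2\int(\bar b-b)\psi\psi',\qquad\bar b(x)=\int_x^{x+1}b.$$

Both $|\bar b'|$ and $|\bar b-b|$ are at most $\|b\|(1+x)^{1/4}$. For every $\epsilon>0$, the last two terms are therefore bounded by

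$$\|b\|\Big(\epsilon\int(\psi'^2+x\psi^2)+c_\epsilon\int\psi^2\Big).$$

By min–max, each level is a continuous function on $\mathcal B$.

By Schilder's theorem for Gaussian measures [19, Sec. 3.4], Brownian motion multiplied by $2/\sqrt\beta$ satisfies a large-deviation principle in $\mathcal B$ with speed $\beta$. Its rate function is $\frac18\int b'^2$ and has compact sublevel sets. The contraction principle then gives the large-deviation principle for $(\mathsf a_{j_k})_k$ with rate function (1). It also shows that $\Phi_J$ is lower semicontinuous, and that the minimum is attained if the constraints can be met.

It remains to meet the constraints. Complete the numbers $-a_k$ to a sequence $E_1<\dots<E_{j_m}$ with $E_{j_k}=-a_k$. Take $j_m$ disjoint closed intervals in $(0,\infty)$, each of small length $\ell$. Set $x+V=v_l-\pi^2/\ell^2$ on the $l$th interval, and $x+V=\max(x,\Lambda)$ elsewhere. Then $V\in L^2$.

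Let $v$ range over a small closed ball about $E$. As $\Lambda\to\infty$, monotone convergence of forms shows that the levels increase to the Dirichlet levels of the intervals. For small $\ell$, the first $j_m$ of these are $v_1,\dots,v_{j_m}$. The convergence is uniform in $v$ by Dini's theorem. For large $\Lambda$, Brouwer's theorem therefore gives a $v$ for which the first $j_m$ levels are exactly $E_1,\dots,E_{j_m}$.
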